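# WHEN DOES MODEL VALIDATION LEARN AN EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker acts on a model with $d$ parameters, and his actions affect the data. He monitors the model with a sequential score test. When it is rejected, he re-estimates it from the data of the regime that has just ended. We study this process for a fixed test, with no discounting and no small parameter. We assume a compact parameter set, finitely many nondegenerate interior self-confirming equilibria, and scores that are i.i.d. within a regime, with a regular positive density and exponential tails.

For a class of tests that includes logarithmic critical values, E-stability is neither necessary nor sufficient for learning. If $d\le2$, the decision maker spends almost all of his time near the equilibria, however unstable they are. If $d\ge3$, he does so when some equilibrium satisfies $|\lambda_1\lambda_2|<1-\alpha$. Here $\alpha$ is the size of the test and the $\lambda_i$ are the eigenvalues of the T-map, in decreasing order of modulus. He fails to do so when every equilibrium has $|\lambda_1\lambda_2|>1-\alpha$ and $\lambda_3\neq0$. An explicit index gives the growth rate of the number of rejections. When it is below two it also selects among equilibria, and it can select a saddle over a sink. Finally, among thresholds $\rho_n\downarrow0$ of order at least $(\log n)/n$, those that guarantee learning in every such economy are exactly those with $\sum_n\rho_n^{d/2}=\infty$.

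JEL Classification Numbers: C12, D83, E59

## 1. Introduction

Since Marcet and Sargent [14], macroeconomists have had a standard way of deciding whether an equilibrium can be learned. They write down the map $T$ from the model that agents believe to the model that best fits the resulting data, and check whether the equilibrium is stable under $\dot\gamma=T(\gamma)-\gamma$. This is the E-stability principle [10]. It describes agents who revise their estimates every period.

Cho and Kasa [6] observed that policymakers behave differently. They keep a model until a specification test rejects it, and only then fit another. Cho and Kasa call the result *validation dynamics*. They study it with discounted data, letting first the gain and then the rejection threshold go to zero, and argue that it then behaves like constant gain learning. This would give recursive learning a behavioral foundation.

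Their argument leaves the original process open. The gain is exogenous, as they acknowledge. Moreover, a test with a fixed gain and a fixed threshold eventually rejects even a correct model. An econometrician who monitors a model in real time would instead use a boundary that controls the probability of ever doing so [9, 18]. What happens when he uses such a test and, as [6] recommends, discards data from earlier regimes?

We answer this question when scores are i.i.d. within a regime and equilibria are nondegenerate (Assumption 3.1), for tests whose critical values grow slowly (Assumption 3.2). By *learning* we mean spending almost all periods near the set of equilibria. There are three findings.

First, validation has its own stability principle. With one or two parameters it always learns. With three or more, apart from a boundary case, it learns if and only if at some equilibrium the product of the two largest eigenvalues of $T$ is smaller in modulus than one minus the size of the test. It can therefore learn an explosive equilibrium, and it can fail when $T$ is a global contraction.

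Second, each equilibrium has an index $\kappa\in[0,d]$, computed from its eigenvalues and the size of the test. If the smallest index $\kappa_*$ is below two, the equilibria that attain it absorb almost all periods, and there are $t^{\kappa_*/2+o(1)}$ rejections by date $t$. If $\kappa_*>2$, models are rejected at a constant positive rate forever, although nothing is discounted.

Third, for more general thresholds we determine how tolerant a test must be to guarantee learning. When $d\ge3$, no test satisfying Assumption 3.2 is tolerant enough.

The closest earlier idea is due to Foster and Young [12]. In their work good hypotheses survive tests longer than bad ones, so that stability becomes irrelevant. Norman [16] takes this idea to macroeconomics, and Wang and Wu [20] use it to select equilibria in Markov games. In those papers, rejected hypotheses are redrawn at random, tests are tuned to a target accuracy, and play is approximately in equilibrium. Here the new model is the estimate and one test is used forever. The feedback then matters, and we find exactly how.

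The published version of Cho and Kasa's paper [7] selects among model classes by large deviations as the gain vanishes. Ba [2] studies switching by Bayes factors. Work on retraining [17, 13] iterates $T$ on a fixed schedule and obtains convergence from contraction or regularization. Two of our ingredients come from other fields. The competition between dimension and holding times appears in the theory of laser cooling [3], and our index uses the eigenvalue version of Falconer's singular value function [11].

Section 2 explains the mechanism in an example. Section 3 sets out the framework, and Section 4 states and proves the results. Section 5 applies them, and Section 6 concludes.

## 2. An Example

### 2.1. Model validation.

A forecaster believes that $Y_t\in\mathbb R^d$ is i.i.d. $N(\gamma,I)$, with $\gamma$ in the unit ball. While he acts on this belief, in fact

$$Y_t=A\gamma+v_t,\qquad v_t\sim N(0,I). \tag{2.1}$$

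Thus $T(\gamma)=A\gamma$. If $I-A$ is invertible, the only self-confirming equilibrium is $0$.

Let $\bar Y_n$ be the mean of the $n$ observations made since $\gamma$ was adopted. The relative entropy between the fitted model and the current one is $\frac12|\bar Y_n-\gamma|^2$. The forecaster rejects $\gamma$ when this exceeds

$$\rho_n=\frac{n+1}{2n^2}\Big(d\log(n+1)+2\log\frac1{\alpha_0}\Big). \tag{2.2}$$

This is Robbins' boundary [18]. The probability $\alpha$ that it ever rejects a correct model is at most $\alpha_0$. After a rejection he adopts the maximum likelihood estimate $\bar Y_n$, projected onto the ball, and starts again.

### 2.2. Observations.

The following reasoning is heuristic. A model at a small distance $r$ from equilibrium is rejected early, by bad luck, with probability about $\alpha$. Otherwise it lasts about $r^{-2}$ periods and is replaced by approximately $A\gamma$. The equilibrium absorbs almost all periods if the mean length of a regime is infinite.

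Sampling error alone places a fraction of order $r^d$ of new models within $r$ of equilibrium. Since $\int|\gamma|^{-2}d\gamma$ diverges at the origin when $d\le2$, that settles those cases.

When $d\ge3$ the feedback must help. A run of $k$ regimes without bad luck has probability $(1-\alpha)^k$ and carries $\gamma$ to $A^k\gamma$. The average of $|A^k\gamma|^{-2}$ over $\gamma$ is roughly $|\lambda_1\lambda_2|^{-k}$. This suggests the condition $|\lambda_1\lambda_2|<1-\alpha$.

The difficulty is that this average is driven by models lying extremely close to a subspace. Estimation error is only logarithmically smaller than $r$, and it keeps moving them away from that subspace. We must show that it does not change the exponent.

For a numerical case, let $A=0.99I$. With two parameters the forecaster learns at any size. With three, he learns if $\alpha=0.01$ and never settles if $\alpha=0.05$.

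## 3. A General Framework

### 3.1. The economy.

Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior. While the decision maker acts on $\gamma\in K$, he observes i.i.d. scores $\Psi_1,\Psi_2,\ldots\in\mathbb R^d$ with density $q_\gamma$, mean $\mu(\gamma)$ and covariance $\Sigma(\gamma)$. Put $S_n=\Psi_1+\dots+\Psi_n$.

Scores are normalized so that his estimate is $\gamma+S_n/n$, and we set $T(\gamma)=\gamma+\mu(\gamma)$. In Section 2, $\Psi_t=Y_t-\gamma$. His model need not be correctly specified. He measures discrepancies by $\|y\|_\gamma=(y'H(\gamma)y)^{1/2}$.

The fixed points of $T$ are the *self-confirming equilibria*. We denote their set by $\mathcal E$.

**Assumption 3.1.**

1. *The map $(\gamma,y)\mapsto q_\gamma(y)$ is continuous, bounded and strictly positive, and $\sup_\gamma\mathsf E_\gamma e^{a_0|\Psi_1|}<\infty$ for some $a_0>0$.*
2. *$H(\gamma)$ is continuous and positive definite.*
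3. *$\mathcal E$ is nonempty, finite and interior to $K$. Near each $\beta\in\mathcal E$ the map $T$ is $C^2$, and $I-DT(\beta)$ is invertible.*

It follows that $\mu$ and $\Sigma$ are continuous and that $\Sigma$ is positive definite.

### 3.2. Validation dynamics.

Given thresholds $\rho_n>0$, the reference model $\gamma$ is rejected and replaced according to

$$\tau=\inf\{n\ge1:\tfrac12\|S_n/n\|_\gamma^2>\rho_n\},\qquad \gamma'=\Pi(\gamma+S_\tau/\tau), \tag{3.3}$$

where $\Pi$ is the projection onto $K$. The sample is then discarded.

Starting from any $\gamma_0\in K\setminus\mathcal E$, this generates models $\gamma_k$ and durations $\tau_k$. Let $t_k=\sum_{j<k}\tau_j$, and let $k(t)=\max\{k:t_k\le t\}$ count the rejections by date $t$. The *size* of the test at $\beta\in\mathcal E$ is $\alpha(\beta)=\mathsf P_\beta(\tau<\infty)$.

Write $\Lambda(n)=2n\rho_n$ for the critical value. Thresholds are *admissible* if $\rho_n$ is eventually nonincreasing, $\rho_n\to0$, and $\Lambda(n)/\log\log n\to\infty$. With admissible thresholds, almost surely every $\gamma_k$ lies outside $\mathcal E$ and every $\tau_k$ is finite. Our main result concerns the following admissible tests, which include (2.2).

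**Assumption 3.2.** *$\Lambda$ is a positive $C^1$ function on $[1,\infty)$, and $\Lambda(t)/\log\log t\to\infty$. For some constant $C$ and all large $t$,*
$$0\le t\Lambda'(t)/\Lambda(t)\le C/\log t .$$

We distinguish two outcomes.

- Validation **learns** if, almost surely, the fraction of periods spent in any given neighborhood of $\mathcal E$ tends to one.
- Validation **never settles** if $k(t)/t$ tends almost surely to a positive constant, and the fraction of periods spent in any given Borel set $B$ tends almost surely to $\nu(B)$. Here $\nu$ is a probability measure with support $K$ and $\nu(\mathcal E)=0$.

### 3.3. The index of an equilibrium.

Order the eigenvalues of $DT(\beta)$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$. Set $\varphi_\beta(0)=1$ and

$$\varphi_\beta(s)=|\lambda_1\cdots\lambda_i|\,|\lambda_{i+1}|^{s-i}\qquad(i<s\le i+1\le d).$$

The *index* of $\beta$ is

$$\kappa(\beta)=\sup\{s\in[0,d]:\varphi_\beta(s)>1-\alpha(\beta)\}. \tag{3.4}$$

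Lemma 4.4 shows that $0<\alpha(\beta)<1$. Since $\log\varphi_\beta$ is concave, $\varphi_\beta(s)>1-\alpha(\beta)$ for $s<\kappa(\beta)$, and $\varphi_\beta(s)<1-\alpha(\beta)$ for $s>\kappa(\beta)$.

Let $\kappa_*$ be the smallest index, and let $\mathcal E_*$ be the set of equilibria that attain it.

## 4. Results

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following hold almost surely.*

1. *Every nonempty open subset of $K$ is visited infinitely often, and*
$$\frac{\log k(t)}{\log t}\to\min\{1,\kappa_*/2\}.$$
2. *If $\kappa_*<2$, then for every $\epsilon>0$ the fraction of the first $t$ periods in which the reference model is within $t^{-1/2+\epsilon}$ of $\mathcal E_*$ tends to one.*
3. *If $d\le2$, validation learns.*
4. *If $\kappa_*>2$, validation never settles.*

For $d\ge3$, we have $\kappa<2$ if and only if $|\lambda_1\lambda_2|<1-\alpha$. Likewise, $\kappa>2$ if and only if $|\lambda_1\lambda_2|>1-\alpha$ and $\lambda_3\ne0$. This gives the stability principle.

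**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, let $d\ge3$. Validation learns if $|\lambda_1\lambda_2|<1-\alpha(\beta)$ at some equilibrium $\beta$. It never settles if $|\lambda_1\lambda_2|>1-\alpha(\beta)$ and $\lambda_3\neq0$ at every equilibrium $\beta$.*

The next result identifies the tests that work regardless of the feedback.

**Theorem 4.3.** *Fix $d$ and admissible thresholds.*

1. *If $\sum_n\rho_n^{d/2}=\infty$, validation learns in every economy satisfying Assumption 3.1.*
2. *If $\sum_n\rho_n^{d/2}<\infty$ and $\liminf n\rho_n/\log n>0$, there is such an economy, with a unique and globally E-stable equilibrium, in which validation never settles.*

In the proofs, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the reference model. We write $f\asymp g$ if $cg\le f\le Cg$, and we usually drop $\gamma$ from $\mu(\gamma)$ and $\|\cdot\|_\gamma$.

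### 4.1. The sequence of reference models.

In this subsection the thresholds need only be admissible. Put $b_n=\sqrt{2\rho_n}$ and $g_n=nb_n$, so that $\tau$ is the first $n$ with $\|S_n\|>g_n$. Let $\delta(\gamma)$ be the distance from $\gamma$ to $\mathcal E$. Assumption 3.1 gives $|\mu(\gamma)|\asymp\delta(\gamma)$.

Bernstein's maximal inequality states that

$$\mathsf P_\gamma\Big(\max_{k\le n}\|S_k-k\mu\|\ge z\Big)\le Ce^{-c\min\{z^2/n,\,z\}}. \tag{4.5}$$

Hence

$$\mathsf P_\gamma\big(\|S_n-n\mu\|>g_n/4\text{ for some }2^{j-1}<n\le2^j\big)\le Ce^{-c\Lambda(2^j)}. \tag{4.6}$$

Since $\Lambda(2^j)/\log j\to\infty$, the right side is summable in $j$, even after multiplication by any power of $\Lambda(2^j)$.

**Lemma 4.4.**

1. *$\mathsf P_\gamma(\|S_n-n\mu\|\le g_n/2\text{ for all }n)\ge c$. Also $0<\alpha(\beta)<1$.*
2. *For $\gamma\notin\mathcal E$ and Borel $B\subset K$, $\mathsf P_\gamma(\gamma_2\in B)\ge c\,\mathrm{Leb}(B)$.*
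3. *$\mathsf E_\gamma\tau$ is bounded outside any neighborhood of $\mathcal E$. Under Assumption 3.2, $\mathsf E_\gamma\tau\le C_\eta\delta(\gamma)^{-2-\eta}$ for every $\eta>0$.*

*Proof.* (1) The argument for (4.6) gives an $M$ such that, with probability at least $1/2$, $\|S_n-S_M-(n-M)\mu\|\le g_n/4$ for all $n>M$. Independently, with probability at least $c$, $\|S_n-n\mu\|\le\frac14\inf_kg_k$ for all $n\le M$. This proves the bound, and hence $\alpha<1$. Positivity of the density gives $\alpha>0$.

(2) Given $\epsilon>0$, choose $n$ such that $b_n<\|y\|_\gamma$ for all $|y|\ge\epsilon$ and all $\gamma$. The sums can stay near zero for $n-1$ periods and then jump to $ny$. Thus the law of $\gamma'$ dominates $c_\epsilon\mathrm{Leb}$ on $\{z\in K:|z-\gamma|\ge\epsilon\}$. Choose $\epsilon$ so that two balls of radius $\epsilon$ have less than half the volume of $K$, and take two steps.

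(3) Once $b_n\le\|\mu\|/2$, (4.5) gives $\mathsf P_\gamma(\tau>n)\le Ce^{-cn|\mu|^2}$. Sum over $n$, noting that $\Lambda(n)\le C_\eta n^\eta$ under Assumption 3.2. *Q.E.D.*

By part (2), the Markov chains $(\gamma_k)$ and $(\gamma_k,\tau_k)$ satisfy Doeblin's condition. They therefore converge in total variation to unique invariant laws and obey the strong law of large numbers from every initial state [15, Chapters 16 and 17]. The invariant law $\pi$ of $(\gamma_k)$ lives on $K\setminus\mathcal E$ and dominates $c\,\mathrm{Leb}$ there. Almost surely,

$$\frac1k\sum_{j<k}\tau_j\mathbf 1_{\{\gamma_j\in B\}}\to\int_B\mathsf E_\gamma\tau\,\pi(d\gamma).$$

If $\mathsf E_\pi\tau=\infty$, then $t_k/k\to\infty$, while the first $k+1$ regimes spend $O(k)$ periods outside any neighborhood of $\mathcal E$. If $\mathsf E_\pi\tau<\infty$, then $k(t)/t\to1/\mathsf E_\pi\tau$, and we may take $\nu(d\gamma)=\mathsf E_\gamma\tau\,\pi(d\gamma)/\mathsf E_\pi\tau$. We have shown that

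$$\text{validation learns if }\mathsf E_\pi\tau=\infty,\text{ and never settles otherwise.} \tag{4.7}$$

*Proof of Theorem 4.3.* (1) For large $n$, Lemma 4.4(1) gives $\mathsf P_\gamma(\tau>n)\ge c$ whenever $\|\mu\|\le b_n/2$. Such $\gamma$ have $\pi$-measure at least $cb_n^d$. Summing over $n$ gives $\mathsf E_\pi\tau=\infty$.

(2) Use economy (2.1) with $H=I$ and $A=-\lambda I$, where $\lambda>2$. On $\{\tau=n\}$, the density of $\gamma+S_\tau/\tau$ at $z$ is at most

$$n^{d/2}e^{-n|z+\lambda\gamma|^2/2}\,\mathbf 1_{\{|z-\gamma|>b_n\}}.$$

If $|z|\le2|\gamma|$ and the indicator is one, then $|z+\lambda\gamma|\ge(\lambda-2)|\gamma|\ge(\lambda-2)b_n/3$. Since $nb_n^2\ge c\log(n+1)$, the sum over $n$ is bounded by a constant once $\lambda$ is large.

Thus $\mathsf P_\gamma(|\gamma'|\le r)\le Cr^d$ for $r<1$ and $|\gamma|\ge r/2$. Invariance gives

$$\pi(|\gamma|\le r)\le Cr^d+\pi(|\gamma|\le r/2),$$

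and iteration gives $\pi(|\gamma|\le r)\le Cr^d$. With $Z$ standard normal and independent of $\gamma$,

$$\mathsf P_\pi(\tau>n)\le\mathsf P_\pi\big((1+\lambda)|\gamma|\le b_n+|Z|/\sqrt n\big)\le Cb_n^d .$$

Hence $\mathsf E_\pi\tau<\infty$. *Q.E.D.*

### 4.2. A single regime.

From now on Assumption 3.2 holds. Put $b(t)=\sqrt{\Lambda(t)/t}$ and $g(t)=tb(t)$. As $t\to\infty$, $g'(t)/b(t)\to1/2$, and $b(ut)/b(t)\to u^{-1/2}$ for fixed $u>0$.

For small $v>0$, let $N(v)$ solve $b(N)=v$, and define

$$\sigma(v)=N(v)^{-1/2},\qquad \ell(v)=v/\sigma(v)=\sqrt{\Lambda(N(v))}.$$

A discrepancy of size $v$ is detected after about $N(v)$ periods and estimated with error about $\sigma(v)$. Extend $\sigma$ as a constant for larger $v$, so that it is continuous and nondecreasing. Since $\log N(v)\sim2\log(1/v)$, Assumption 3.2 gives, as $v\downarrow0$,

$$\ell(v)\uparrow\infty,\qquad \ell(v)\le(\log1/v)^C,\qquad \ell(v')\sim\ell(v)\ \text{ if }\log v'\sim\log v. \tag{4.8}$$

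We use two published estimates.

- A sum of $n$ independent random vectors in $\mathbb R^d$, each with density bounded by $M$, has density bounded by $C_dMn^{-d/2}$ [5].
- A standardized sum of $n$ i.i.d. vectors assigns to any convex set a probability within $C_d\beta_3/\sqrt n$ of the standard normal one. Here $\beta_3$ is the standardized third absolute moment [4].

**Lemma 4.5.** *For every $\epsilon>0$, the density $f_\gamma$ of $S_\tau/\tau$ satisfies*
$$f_\gamma(y)\le C_\epsilon\,\sigma(|y|)^{-d}\qquad\text{whenever }\epsilon|\mu(\gamma)|\le|y|\le1/\epsilon .$$

*Proof.* The idea is that a rejection sets a record for the sum of scores in the direction of the estimate, and records are rare.

Fix $y$ and put $v=\|y\|$. Let $h(z)=y'H(\gamma)z/v$, so that $h(z)\le\|z\|$ and $h(y)=v$. Let $X_k=h(S_k)$. We first prove that

$$\mathsf P\Big(\min_{1\le k\le n}X_k\ge D\Big)\le Ce^{-cD}(|\mu|+n^{-1/2})\qquad(D\ge0). \tag{4.9}$$

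The numbers $m_n=\mathsf E(\min_{1\le k\le n}X_k)^+$ are nonincreasing. By time reversal, $m_n$ is the expected increment of the running maximum of $X$ at date $n$. Doob's inequality therefore gives

$$nm_n\le\mathsf E\max_{0\le k\le n}X_k\le C(n|\mu|+\sqrt n).$$

Let $u_n(w)=\mathsf P(\min_{0\le k\le n}X_k\ge-w)$. Since $m_{n+1}\ge\mathsf P(X_1\ge2)u_n(1)$, we have $u_n(1)\le C(|\mu|+(n+1)^{-1/2})$.

Put $J=\lfloor w\rfloor+1$. If the walk stays above $-w$ through date $n$, then one of $J$ successive descents by more than one must take longer than $n/J$. Thus

$$u_n(w)\le Ju_{\lfloor n/J\rfloor}(1)\le CJ^{3/2}\big(|\mu|+(n+1)^{-1/2}\big).$$

The left side of (4.9) equals $\mathsf E[u_{n-1}(X_1-D);X_1\ge D]$, and $X_1$ has exponential tails. This proves (4.9).

Now choose $n_1\ge2$ such that, on $[n_1,\infty)$, $b$ decreases, $g'\le2b/3$ and $g_n=\max_{k\le n}g_k$. Dates before $n_1$ contribute at most $C$ to $f_\gamma(y)$. Let $n_y$ be the first $n\ge n_1$ with $b_n<v$. The remaining contributions come from $n\ge n_y$, where

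$$D_n:=nv-g_n\ge(n-n_y)v/3,\qquad |\mu|+n^{-1/2}\le Cv.$$

If $\tau=n$ and $S_n=ny$, then $h(S_n-S_{n-k})\ge D_n$ for $1\le k<n$. Keep these restrictions only for $k\le n/2$, so that they involve only the last $\lfloor n/2\rfloor$ scores. The sum of the other scores has density at most $Cn^{-d/2}$. By (4.9), date $n$ contributes at most $Cn^{d/2}ve^{-cD_n}$. Therefore

$$f_\gamma(y)\le C+Cv\sum_{j\ge0}(n_y+j)^{d/2}e^{-cjv}\le C(n_y+1/v)^{d/2}\le C\sigma(|y|)^{-d}.$$

*Q.E.D.*

Fix an equilibrium, move it to the origin, and write $A=DT(0)$ and $\alpha=\alpha(0)$. Group the real generalized eigenspaces of $A$ by modulus, so that $\mathbb R^d=\bigoplus_jE_j$, where $E_j$ has dimension $d_j$ and modulus $a_j$. Choose coordinates in which the $E_j$ are orthogonal. In these coordinates $\Pi$ is still Lipschitz, fixes $K$, and maps its complement to $\partial K$. We use no other property of $\Pi$.

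Denote the current model by $x$, its component in $E_j$ by $x^j$, and its successors by $x_1,x_2,\ldots$. Abbreviate

$$r=|x|,\qquad \sigma=\sigma(r),\qquad \ell=\ell(r),\qquad W=x_1-Ax.$$

Choose $B$ so large that, for small $r$, $\|\mu(x)\|\le Br/2$, and $\|y\|\ge Br$ implies $|y|\ge2r$. Put $n_x=\lfloor N(Br)\rfloor\asymp\sigma^{-2}$.

For $x$ in a small fixed neighborhood of $0$, call a rejection *early* if $\tau\le n_x$, and *late* otherwise. No rejection from outside this neighborhood is called late. An early rejection requires $\|S_\tau-\tau\mu\|>g_\tau/2$, so (4.6) applies to it.

**Lemma 4.6.**

1. *For each $p\ge1$, $\mathsf E_x[(|W|/\sigma)^p;\text{late}]$ is bounded for small $r$.*
2. *Fix $m$, and let $L_m$ be the event that the first $m$ rejections are late. Let $x\to0$ with $x/r\to e$. Then $\mathsf P_x(L_m)\to(1-\alpha)^m$, and conditionally on $L_m$,*
$$\frac{x_m-A^mx}{\sigma}\Rightarrow G=\sum_{k=1}^m\zeta_kA^{m-k}Z_k,\qquad \zeta_k=\|(A-I)A^{k-1}e\|_0 ,$$
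*where the $Z_k$ are independent $N(0,\Sigma(0))$.*

*Proof.* Let $Y=\sup_{n>n_x}|S_n/n-\mu|$. Doob's inequality for reversed martingales gives $\mathsf EY^p\le C\sigma^p$. After a late rejection, $|W|\le CY+Cr^2$, and $r^2=o(\sigma)$. This proves (1).

For fixed $M$, continuity gives $\mathsf P_x(\tau\le M)\to\mathsf P_0(\tau\le M)$. By (4.6), $\mathsf P_x(M<\tau\le n_x)$ is small for large $M$, uniformly in $x$. Hence $\mathsf P_x(\text{late})\to1-\alpha$.

Put $N=N(\|\mu\|)$. Since $Y=o_P(\|\mu\|)$, a late rejection has $\tau/N\to1$ in probability. As in Anscombe's theorem [1], Kolmogorov's inequality then gives, on that event,

$$\sqrt N\,W=N^{-1/2}\big(S_{\lfloor N\rfloor}-\lfloor N\rfloor\mu\big)+o_P(1).$$

The leading term is asymptotically $N(0,\Sigma(0))$. It is asymptotically independent of $\{\tau>M\}$, which approximates the event of a late rejection. So, conditionally on a late rejection, $W/\sigma(\|\mu(x)\|)\Rightarrow N(0,\Sigma(0))$ along any sequence $x\to0$.

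Apply this successively, using the Markov property. On $L_{k-1}$ we have $x_{k-1}/r\to A^{k-1}e$ in probability. By (4.8) and monotonicity of $\sigma(\cdot)$, it follows that $\sigma(\|\mu(x_{k-1})\|)/\sigma\to\zeta_k$, even when $\zeta_k=0$. This proves (2). *Q.E.D.*

When $A$ is singular we also need a lower bound on a finer scale.

**Lemma 4.7.** *There is $M_0$ with the following property. For every $M$ there is $c_M>0$ such that, for all sufficiently small $r$ and all $z$ with $|z-Ax|\le M\sigma$,*
$$\mathsf P_x(|x_1-z|\le M_0\sigma/\ell)\ge c_M\ell^{-d}.$$

*Proof.* We steer the sum of scores to a point just inside the boundary, and let the drift carry it across.

Put $y=z-x$ and $v=\|y\|$. Then $\|y-\mu\|=O(\sigma)$ and $v\sim\|\mu\|\asymp r$. Let $L=M_1/r$, where the constant $M_1$ is chosen below.

The function $g(t)-tv$ vanishes at $N(v)$. For $t\ge0.48N(v)$ its derivative lies in $[-v,-v/4]$. Since $L/v=o(N(v))$, there is an integer $n\sim N(v)$ with $3L\le g_n-nv\le4L$. Put $h=\lceil n/2\rceil$ and consider the events

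$$F_1=\{\tau>h,\ \|S_n-ny\|\le L\},$$
$$F_2=\{\|S_{n+k}-S_n-k\mu\|\le L+|k|v/10\ \text{ for all }k\ge h-n\}.$$

On $F_1\cap F_2$ we have $\|S_{n+k}-(n+k)y\|\le2L+|k|v/5$ for $k\ge h-n$. Compare this with the boundary.

- For $h-n\le k\le0$, $g_{n+k}-(n+k)v\ge3L+|k|v/4$. So there is no rejection by date $n$.
- For $k>0$, $g_{n+k}-(n+k)v\le4L-kv/4$. So $\tau\le n+120L/v+1$.

Consequently $\|S_\tau/\tau-y\|\le27L/n$. Since $L/n\asymp M_1\sigma/\ell$, this gives $|x_1-z|\le M_0\sigma/\ell$, with $M_0$ independent of $M$.

It remains to bound the probability. The event $F_2$ depends only on scores after date $h$. By Kolmogorov's inequality on dyadic blocks, it fails with probability at most

$$C\sum_{j\ge0}\frac{2^j}{(L+2^jv)^2}\le\frac C{Lv}\le\frac C{M_1}.$$

Fix $M_1$ large. Then, with probability at least $1/4$, $F_2$ holds and $|S_n-S_h-(n-h)\mu|\le C\sqrt n$. Conditioning on the scores after $h$, it suffices to prove

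$$\mathsf P_x(\tau>h,\ \|S_h-w\|\le L)\ge c_M\ell^{-d}\qquad\text{whenever }|w-h\mu|\le C_M\sqrt n .$$

We have $cn\le n_x\le(1/4+o(1))n$. With probability at least $c$, both $\tau>n_x$ and $|S_{n_x}-n_x\mu|\le C\sqrt n$. Apply the Berry–Esseen bound [4] to $S_h-S_{n_x}$. Given the first $n_x$ scores, it shows that $\|S_h-w\|\le L$ has probability at least

$$c_M(L/\sqrt n)^d-Cn^{-1/2}\ge c_M\ell^{-d}.$$

Finally, $b_k-\|\mu\|\ge cr$ for $n_x<k\le h$. By (4.5), $\mathsf P_x(n_x<\tau\le h)\le Ce^{-c\ell^2}=o(\ell^{-d})$. Subtracting this probability completes the proof. *Q.E.D.*

### 4.3. How often a reference model is close to equilibrium.

The next two propositions identify $\kappa=\kappa(0)$ as the exponent governing visits to small neighborhoods of the equilibrium.

**Proposition 4.8.** *If $0<s<\kappa$, then $\sup_k\mathsf E|\gamma_k|^{-s}<\infty$.*

*Proof.* We use a Lyapunov function that is large near the invariant subspaces of $A$, cut off at the scale of the estimation error.

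Choose $s'\in(s,\kappa)$. Write $\varphi_0(s')=\prod_ja_j^{s_j'}$, with $0\le s'_j\le d_j$ and $\sum_js_j'=s'$. Put $s_j=s_j's/s'$. Then $s_j<d_j$, $s_j=0$ if $a_j=0$, and

$$\prod_ja_j^{s_j}>1-\alpha. \tag{4.10}$$

All products are over $j$ with $a_j>0$. Define

$$V(x)=\prod_j\big(|x^j|+\sigma(|x|)\big)^{-s_j}.$$

Then $c|x|^{-s}\le V(x)\le\sigma(|x|)^{-s}$ on $K\setminus\{0\}$, and $V$ is Lebesgue integrable on $K$. Let $P$ be the transition kernel of $(\gamma_k)$, and let $Q$ be its restriction to late rejections.

**Step 1. One regime.** We show that, for every $\eta>0$,

$$PV\le CV,\qquad (P-Q)V\le\eta V+C_\eta . \tag{4.11}$$

First suppose $|x|\ge r_1$, for any small fixed $r_1$. By Lemma 4.5, $x_1$ has bounded density on $\{|z|<r_1/2\}$. Outside that ball $V$ is bounded. Hence $PV(x)\le C(r_1)$.

Now let $r$ be small. After an early rejection, $|S_\tau/\tau|\ge2r$, so $|x_1|\ge cb_\tau$ and $V(x_1)\le C\tau^{s/2}$. By (4.6),

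$$\frac{(P-Q)V(x)}{V(x)}\le C\sum_{j:\,2^{j-1}<n_x}\Big(\frac r{b(2^j)}\Big)^s\Lambda(2^j)^{s/2}e^{-c\Lambda(2^j)}.$$

The ratios $r/b(2^j)$ are bounded in this range, and each tends to zero with $r$. By dominated convergence the sum tends to zero.

It remains to treat late rejections. If $a_j>0$, then $|x^j|\le C(|x_1^j|+|W|)$. Therefore

$$\frac{V(x_1)}{V(x)}\le C(1+|W|/\sigma)^sF(x_1),\qquad F(z)=\prod_j\Big(\frac{|z^j|+\sigma}{|z^j|+\sigma(|z|)}\Big)^{s_j}.$$

On $\{|z|\ge r/2\}$, $F$ is bounded. On $\{|z|<r/2\}$, we have $F(z)\le\prod_j(1+\sigma/|z^j|)^{s_j}$, and by Lemma 4.5 the density of $x_1$ is at most $C\sigma^{-d}$.

Choose $p>1$ with $ps_j<d_j$ for all $j$. Integration gives $\mathsf E_x[F(x_1)^p;|W|\le k\sigma]\le Ck^d$ for $k\ge1$. Hölder's inequality on each shell $(k-1)\sigma\le|W|<k\sigma$ now gives

$$\frac{QV(x)}{V(x)}\le C\sum_{k\ge1}k^{s+d/p}\,\mathsf P_x\big(\text{late},\,|W|\ge(k-1)\sigma\big)^{1-1/p}.$$

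This is bounded, by Lemma 4.6(1). So (4.11) holds.

The same argument applies to $V^p$, whose exponents are $ps_j$. Hence, for fixed $m$, the ratios $V(x_m)/V(x)$ are uniformly integrable.

**Step 2. A run of late rejections.** Fix $m\ge2$ and take any sequence $x\to0$. Along a subsequence,

$$\frac xr\to e,\qquad \frac{x^j}{|x^j|+\sigma}\to w_j,\qquad \frac{\sigma}{|x^j|+\sigma}\to\theta_j,\qquad |w_j|+\theta_j=1 .$$

We have $V(x_m)/V(x)\le\prod_j\big((|x^j|+\sigma)/|x_m^j|\big)^{s_j}$. Lemma 4.6(2) and uniform integrability give

$$\limsup\frac{Q^mV(x)}{V(x)}\le(1-\alpha)^m\,\mathsf E\prod_j|A^mw_j+\theta_jG^j|^{-s_j}. \tag{4.12}$$

In the rest of this step, constants do not depend on $m$ or on the sequence. For $a_j>0$ and $k\le m$, the Jordan form shows that the singular values of $A^k$ on $E_j$ are within a factor $m^C$ of $a_j^k$. So on $\bigoplus_{a_j>0}E_j$ the covariance of $G$ lies between $m^{-C}\Gamma$ and $m^C\Gamma$, where

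$$\Gamma=\bigoplus_jv_j^2I,\qquad v_j^2=\sum_{k=1}^m\zeta_k^2a_j^{2(m-k)}\ge ca_j^{2m}.$$

The last inequality uses $\zeta_1\ge c$, which holds because $A-I$ is invertible.

On this subspace, the density of $G$ is therefore at most a power of $m$ times the density of $N(0,m^C\Gamma)$. The latter has independent isotropic blocks. For a standard normal $Z$ in dimension $d_j>s_j$,

$$\mathsf E|z+vZ|^{-s_j}\le C(|z|+v)^{-s_j}.$$

So the expectation in (4.12) is at most

$$m^C\prod_j(|A^mw_j|+\theta_jv_j)^{-s_j}\le m^{C'}\prod_ja_j^{-ms_j}.$$

By (4.10), we can fix $m$ so that $\limsup_{x\to0}Q^mV(x)/V(x)<1/4$. Together with (4.11), this gives $Q^mV\le V/4+C$ everywhere.

**Step 3. Conclusion.** We have

$$P^m=Q^m+\sum_{k=1}^mQ^{k-1}(P-Q)P^{m-k}.$$

Taking $\eta$ small in (4.11) gives $P^mV\le V/2+C$. Since also $PV\le CV$, it follows that $\sup_k\mathsf EV(\gamma_k)<\infty$. *Q.E.D.*

**Proposition 4.9.** *If $s>\kappa$, there is $C$ such that, for all small $\epsilon$ and all $\gamma\in K\setminus\mathcal E$,*
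$$\mathsf P_\gamma\big(|\gamma_k|\le\epsilon\text{ for some }k\le C\log(1/\epsilon)\big)\ge\epsilon^s .$$

*Proof.* If $\kappa=d$, this follows from Lemma 4.4(2). Otherwise we may assume $\kappa<s<d$, so that $\varphi_0(s)<1-\alpha$. Since $s$ can be taken closer to $\kappa$, it suffices to prove the bound up to a power of $\log(1/\epsilon)$.

Let $a=|\lambda_{\lceil s\rceil}|$. Then $a<1$, since otherwise $\varphi_0(s)\ge1$. Write $x=x^>+x^=+x^<$ for the components with modulus greater than, equal to, and less than $a$. Let $U$ be the space of the first component, and put $i=\dim U<s$ and $\Delta=|\det A|_U|$. Then $\varphi_0(s)=\Delta a^{s-i}$.

We force the models to approach the origin through the open set

$$\mathcal C=\{x:\ |x^>|<\sigma(|x|),\ |x^<|<|x^=|\}.$$

We claim that there is an $m$ with the following property. For every sufficiently small $x\in\mathcal C$ there is $q\in[\ell^{-d-1},1/2]$ such that

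$$\mathsf P_x(x_m\in\mathcal C,\ |x_m|\le qr)\ge q^s . \tag{4.13}$$

**Case 1. $a>0$.** Take any sequence in $\mathcal C$ tending to zero, and a subsequence along which $x/r\to e$ and $x^>/\sigma\to u$. Then $|u|\le1$, $e^>=0$ and $|e^=|\ge1/\sqrt2$.

Uniformly over such $e$, we have $|A^ke|\le C(1+k)^da^k$. For large $m$ we also have $|A^me|\ge m^{-C}a^m$ and $|A^me^<|<|A^me^=|/2$. By Lemma 4.6, conditionally on $L_m$,

$$\frac{x_m}r\to A^me,\qquad\frac{\sigma(|x_m|)}\sigma\to|A^me|,\qquad\frac{x_m^>}\sigma\Rightarrow A^m\Big(u+\sum_{k=1}^m\zeta_kA^{-k}Z_k^>\Big).$$

All moduli on $U$ exceed $a$. The Gaussian sum therefore has covariance bounded above, uniformly in $m$ and $e$. Its first term bounds the covariance below.

The ellipsoid $\{w\in U:|A^mw|<|A^me|\}$ is also uniformly bounded, and its volume is a constant times $|A^me|^i\Delta^{-m}$. Hence

$$\liminf\mathsf P_x(L_m,\ x_m\in\mathcal C)\ge m^{-C}\Big(\frac{(1-\alpha)a^i}{\Delta}\Big)^m=m^{-C}a^{sm}\Big(\frac{1-\alpha}{\varphi_0(s)}\Big)^m .$$

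If $U=\{0\}$, this holds with $\Delta=1$, since the restriction on $x_m^>$ is vacuous.

Take $q=m^{C'}a^m$, with $C'$ large enough that $q>|A^me|$ for all such $e$. For large $m$, we have $q\le1/2$ and the lower bound exceeds $2q^s$. This proves (4.13).

**Case 2. $a=0$.** Now $x^<=0$, and $A$ is nilpotent on the space of $x^=$. Put $M=8M_0+2$. Let $z$ be a vector in that space, in the direction of $Ax^=$, of length $|Ax^=|+M\sigma$. If $Ax^==0$, any direction will do. Consider

$$\mathcal B(x)=\{w:\ |w^>|<\sigma(|z|/2),\ |w^=-z|<\sigma\}.$$

Every $w\in\mathcal B(x)$ lies in $\mathcal C$ and satisfies

$$|w|\asymp|z|,\qquad \sigma\le|w|\le Cr,\qquad |w-Ax|\le C\sigma .$$

By (4.8), $\sigma(|z|/2)\sim|z|/(2\ell)\ge4M_0\sigma/\ell$. Thus $\mathcal B(x)$ contains at least $c(|z|/\sigma)^i\ell^{d-i}$ disjoint balls of radius $M_0\sigma/\ell$. Lemma 4.7 gives $\mathsf P_x(x_1\in\mathcal B(x))\ge c(|z|/r)^i$. Equivalently,

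$$\mathsf E_x\big[(r/|x_1|)^i;\ x_1\in\mathcal B(x)\big]\ge c .$$

Let $F$ be the event that $x_k\in\mathcal B(x_{k-1})$ for $k=1,\dots,d$. Iterating, we obtain

$$\mathsf E_x[(r/|x_d|)^i;F]\ge c . \tag{4.14}$$

On $F$, $x_d=A^dx+O(\sigma)=O(\sigma)$, because $A^dx^==0$. Also $|x_k|\ge\sigma(|x_{k-1}|)$ for each $k$. By (4.8), therefore,

$$\ell^{-d-1}\le|x_d|/r\le C/\ell\qquad\text{on }F.$$

If (4.13) failed with $m=d$ for every $q$ in its range, summing over dyadic $q\le2C/\ell$ would bound the left side of (4.14) by a constant times $\ell^{i-s}$. This tends to zero, which is a contradiction. The claim follows.

To finish, put $\epsilon'=\epsilon\ell(\epsilon)^{-d-1}$. We show by induction on $n$ that, from any sufficiently small $x\in\mathcal C$ with $|x|\le2^n\epsilon$, the chain enters the closed $\epsilon$-ball within $nm$ steps with probability at least $\min\{1,(\epsilon'/|x|)^s\}$.

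This is trivial if $|x|\le\epsilon$. Otherwise $q|x|\ge\epsilon'$, so (4.13) and the induction hypothesis give the lower bound $q^s(\epsilon'/(q|x|))^s=(\epsilon'/|x|)^s$.

By Lemma 4.4(2), the chain reaches the required part of $\mathcal C$ in two steps with probability at least $c$, from any initial model. Since $\epsilon'\ge\epsilon(\log1/\epsilon)^{-C}$, the proof is complete. *Q.E.D.*

### 4.4. Calendar time.

*Proof of Theorem 4.1.* Recurrence to open sets follows from Lemma 4.4(2). Part (3) follows from Theorem 4.3(1).

For part (4), take $2<s<\kappa_*$. Proposition 4.8 and convergence to $\pi$ give $\int\delta^{-s}d\pi<\infty$. By Lemma 4.4(3), $\mathsf E_\pi\tau<\infty$, and (4.7) applies.

For parts (1) and (2), partition $K$ into cells $K_\beta$ according to the nearest equilibrium. Let

$$\Theta_k(\beta)=\sum_{j<k}\tau_j\mathbf 1_{\{\gamma_j\in K_\beta\}}.$$

Suppose $0<\theta\le1$ and $\theta<\kappa(\beta)/2$. Jensen's inequality, Lemma 4.4(3) and Proposition 4.8 give $\sup_j\mathsf E[\tau_j^\theta;\gamma_j\in K_\beta]<\infty$. Hence $\mathsf E\Theta_k(\beta)^\theta\le Ck$. Markov's inequality and Borel–Cantelli along $k=2^n$ show that, when $\kappa(\beta)>0$,

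$$\Theta_k(\beta)\le k^{\max\{1,\,2/\kappa(\beta)\}+o(1)}\quad\text{a.s.} \tag{4.15}$$

Conversely, let $\kappa_*<s<s'$ and $\epsilon=k^{-1/s'}$. By Lemma 4.6, a model within $\epsilon$ of an equilibrium lasts more than $\epsilon^{-2}$ periods with probability at least $c$. By Proposition 4.9, each block of $C\log k$ regimes contains one that long with conditional probability at least $c\epsilon^s$. Therefore

$$\mathsf P(t_k\le k^{2/s'})\le\exp\big(-ck^{1-s/s'}/\log k\big),$$

which is summable. So $t_k>k^{2/s'}$ eventually, for every $s'>\kappa_*$. Combining this with $t_k\ge k$ and (4.15) proves part (1).

Now let $\kappa_*<2$. If $\beta\notin\mathcal E_*$, part (1) and (4.15) give $\Theta_{k(t)+1}(\beta)=o(t)$. It remains to bound the time spent far from $\mathcal E$.

Fix $\epsilon\in(0,1/2)$ and a small $\eta>0$. Put $s=\max\{\kappa_*-\eta,0\}$, $k=\lceil t^{\kappa_*/2+\eta}\rceil$ and $r=t^{-1/2+\epsilon}$. Lemma 4.4(3) and Proposition 4.8 give

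$$\mathsf E\sum_{j\le k}\tau_j\mathbf 1_{\{\delta(\gamma_j)>r\}}\le Ckr^{s-2-\eta}\le Ct^{1-\epsilon(2-\kappa_*)+2\eta}.$$

Choose $2\eta<\epsilon(2-\kappa_*)$. By Borel–Cantelli the sum is $o(t)$ along $t=2^n$, and by monotonicity it is $o(t)$ along all $t$. Since $k(t)\le k$ eventually, part (2) follows. *Q.E.D.*

## 5. Discussion and Extensions

Throughout this section the test satisfies Assumption 3.2.

### 5.1. One instrument and the Phillips curve.

Suppose Assumption 3.1 holds and $T$ depends on $\gamma$ only through one smooth scalar instrument. Then $DT$ has rank at most one, so $\kappa\le1$ at every equilibrium. Validation learns, whatever the number of parameters and the strength of the feedback.

Sargent's Phillips curve economy [19, 8] has this form. Inflation is $y=x+v_2$ and unemployment is $u=u^*-\theta v_2+v_1$, with independent Gaussian shocks. Write the government's model as $u=\gamma^{(0)}+\gamma^{(1)}y$. Its inflation target and the T-map are

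$$x(\gamma)=-\frac{\gamma^{(0)}\gamma^{(1)}}{1+(\gamma^{(1)})^2},\qquad T(\gamma)=(u^*+\theta x(\gamma),\,-\theta).$$

Put $\phi=(1,y)'$ and $R(\gamma)=\mathsf E_\gamma\phi\phi'$. Let a testing period contain $m\ge3$ observations, and let $\Psi$ be their average of $R(\gamma)^{-1}\phi\,(u-\gamma'\phi)$. The resulting estimator is least squares with the regressors' moment matrix replaced by its expectation. Take $H$ proportional to $R$, and let $K$ contain the equilibrium in its interior.

Given the regressors, $\Psi$ is Gaussian, and the determinant of its covariance is proportional to a $\chi^2_{m-1}$ variable. Since $\mathsf E(\chi^2_{m-1})^{-1/2}<\infty$, its density is bounded, continuous and positive. It has exponential tails because it is quadratic in Gaussian variables. Thus Assumption 3.1 holds.

The eigenvalues at the unique equilibrium are $\lambda_1=\theta^2/(1+\theta^2)$ and $\lambda_2=0$. Therefore

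$$\kappa=\min\{1,\ \log(1-\alpha)/\log\lambda_1\}.$$

For $\theta=1$ and $\alpha=0.05$, the number of rejections grows with exponent about $0.037$. Escapes recur forever, but average inflation converges almost surely to the Nash rate $\theta u^*$. The reduction in average inflation that escapes produce under constant gain learning [6, 8] disappears.

### 5.2. Selection of a saddle.

Let $K=[-2,2]^2$ and $H=I$, and let scores be Gaussian with identity covariance. Take

$$T(z,w)=\big(z+(z-z^3)/200,\ \ 0.99\,z^2w\big).$$

The equilibria $(\pm1,0)$ have Jacobian $0.99I$. They are stable both under the E-stability equation and under iteration of $T$. The origin has eigenvalues $1.005$ and $0$, and is unstable in both senses.

The origin has index $1$, while the other two equilibria have index greater than $1$ whenever $\alpha>0.01$. For any such test, Theorem 4.1(2) shows that almost all periods are spent near the saddle.

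### 5.3. Cautious revision.

Suppose the decision maker moves only a fraction $w>0$ of the way to his estimate. This amounts to replacing $\Psi$ by $w\Psi$ and $H$ by $H/w^2$. The size of the test is unchanged, and the Jacobian becomes $I+w(DT-I)$.

For small $w$, every equilibrium has index $d$. Hence, if $d\ge3$, a sufficiently cautious decision maker never settles, in any given economy satisfying Assumption 3.1. He makes small revisions at a constant average rate, as a constant gain learner does, although he applies no discounting within a regime. If $d\le2$, this cannot happen.

## 6. Concluding Remarks

In the economies studied here, the long run behavior of an agent who tests and refits depends on how long his models survive as well as on where his revisions point. The size of his test thereby enters the stability condition. This does not contradict [6], which concerns a limit of discounted tests. It shows that the link with recursive learning does not extend to the undiscounted process.

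Three questions remain. We have not decided whether validation learns when $d\ge3$ and $\kappa_*=2$ exactly. At an equilibrium attaining this index, either $|\lambda_1\lambda_2|=1-\alpha$, or $|\lambda_1\lambda_2|>1-\alpha$ and $\lambda_3=0$. We have also not treated serially dependent scores, or estimators that pool data across regimes. Finally, our decision maker stays within one class of models. Whether an index like (3.4) also selects among the competing classes of [7] is open.

## References

[1] F. J. Anscombe. Large-Sample Theory of Sequential Estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

[2] C. Ba. Robust Misspecified Models. *American Economic Review*, 116:1340–1379, 2026.

[3] F. Bardou, J.-P. Bouchaud, A. Aspect, and C. Cohen-Tannoudji. *Lévy Statistics and Laser Cooling*. Cambridge University Press, 2002.

[4] V. Bentkus. On the Dependence of the Berry–Esseen Bound on Dimension. *Journal of Statistical Planning and Inference*, 113:385–402, 2003.

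[5] S. G. Bobkov and G. P. Chistyakov. Bounds on the Maximum of the Density for Sums of Independent Random Variables. *Journal of Mathematical Sciences*, 199:100–106, 2014.

[6] I.-K. Cho and K. Kasa. Learning and Model Validation. Working paper, September 2005.

[7] I.-K. Cho and K. Kasa. Learning and Model Validation. *Review of Economic Studies*, 82:45–82, 2015.

[8] I.-K. Cho, N. Williams, and T. J. Sargent. Escaping Nash Inflation. *Review of Economic Studies*, 69:1–40, 2002.

[9] C.-S. J. Chu, M. Stinchcombe, and H. White. Monitoring Structural Change. *Econometrica*, 64:1045–1065, 1996.

[10] G. W. Evans and S. Honkapohja. *Learning and Expectations in Macroeconomics*. Princeton University Press, 2001.

[11] K. J. Falconer. The Hausdorff Dimension of Self-Affine Fractals. *Mathematical Proceedings of the Cambridge Philosophical Society*, 103:339–350, 1988.

[12] D. P. Foster and H. P. Young. Learning, Hypothesis Testing, and Nash Equilibrium. *Games and Economic Behavior*, 45:73–96, 2003.

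[13] M. Hardt. Retraining Seeks Stable Signals. arXiv:2607.15623, 2026.

[14] A. Marcet and T. J. Sargent. Convergence of Least Squares Learning Mechanisms in Self-Referential Linear Stochastic Models. *Journal of Economic Theory*, 48:337–368, 1989.

[15] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[16] T. W. L. Norman. Learning, Hypothesis Testing, and Rational-Expectations Equilibrium. *Games and Economic Behavior*, 90:93–105, 2015.

[17] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative Prediction. arXiv:2002.06673, 2020.

[18] H. Robbins. Statistical Methods Related to the Law of the Iterated Logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

[19] T. J. Sargent. *The Conquest of American Inflation*. Princeton University Press, 1999.

[20] H. Wang and M. Wu. How Learning Selects Equilibria and When It Leads to Collusion. arXiv:2610.36306, 2026.
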